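\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{conjecture}[theorem]{Conjecture}
\newtheorem{question}{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\F}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\bal}{bal}
\DeclareMathOperator{\Var}{Var}
\newcommand{\tmix}{t_{\mathrm{mix}}}

\title{On the Mixing Time of ReCom with a Soft Balance Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
ReCom, the standard Markov chain for sampling redistricting plans, can be exponentially slow when the districts must have equal size. We study a soft constraint, which weights a plan by the $c$-th power of the product of its district sizes. For every fixed $0\le c<13/6$, a reversible ReCom chain with this bias mixes in polynomial time from any start, on every connected graph and for any number of districts. For $c\le 7/6$ the up-down walk mixes in $O(m\log m)$ steps, where $m$ is the number of edges. The latter bound was known for $c\le1$, and we show that $c=1$ is a critical point. On the square grid, as the ideal district size grows, the geometric mean of the district sizes is typically a constant fraction of the ideal size if $c>1$ and a vanishing fraction if $c\le1$. For a large constant $c$, sampling on general graphs is NP-hard.
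\end{abstract}

\section{Introduction}

A redistricting plan divides a state into $k$ connected districts of nearly equal population. To decide whether a plan is a gerrymander, analysts compare it with an ensemble of random plans. The state is modelled as a graph on its geographic units. The ensemble is usually produced by ReCom \cite{DDS21}, a Markov chain that repeatedly merges two adjacent districts and splits them again along a random spanning tree. The comparison relies on the chain having converged.

Under a hard balance constraint, the known worst-case results about convergence are negative. Charikar, Liu, Liu and Vuong \cite{CLLV22} showed that ReCom can need exponential time on subgraphs of $\Z^2$. On the full grid there are plans that it cannot leave \cite{TF23}, and plans that it leaves only after exponential time \cite{Gold26}. The rigorous alternative is to ignore balance while sampling and to reject unbalanced plans afterwards. Cannon, Pegden and Tucker-Foltz \cite{CPT24} proved that this takes polynomial time on grids for constant $k$, but $k$ appears in the exponent. Akitaya et al.\ \cite{BUD26} name a middle ground between these two methods as a main goal of the area, and note that ReCom has so far resisted mixing time analysis.

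A candidate for this middle ground was introduced in \cite{CLLV22}. It rewards balance without requiring it.

\begin{definition}[$c$-biased spanning tree distribution]\label{def:mu}
Let $G$ be a connected simple graph with $n$ vertices and $m$ edges, and let $2\le k<n$. A \textbf{plan} is a partition $\{P_1,\dots,P_k\}$ of the vertices into $k$ connected \textbf{districts}. For $c\ge0$ let
\[
\mu^c_k(\{P_1,\dots,P_k\})\ \propto\ \prod_{i=1}^k T(P_i)\,|P_i|^c ,
\]
where $T(P)$ is the number of spanning trees of $G[P]$.
\end{definition}

The case $c=0$ is the usual spanning tree distribution, and the law of a plan given its district sizes does not depend on $c$. Charikar et al.\ sample from $\mu^c_k$ with the \emph{up-down walk} on forests (Definition~\ref{def:updown}), which may merge two districts and split a third one far away. They prove that it mixes in $O(m\log m)$ steps when $c\le1$. For $c>1$ their bound contains the factor $(n/k)^{3k(c-1)}$. This leaves three questions.

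\begin{question}\label{q:balance}
How strong must the bias be for the districts to have comparable sizes?
\end{question}
\begin{question}\label{q:mix}
At such a bias, do the up-down walk and ReCom mix in time polynomial in both $n$ and $k$?
\end{question}
\begin{question}\label{q:all}
Can $\mu^c_k$ be sampled in polynomial time on all graphs for every constant $c$?
\end{question}

We answer Question~\ref{q:balance} for the square grid, where the critical bias is exactly $c=1$ (Theorem~\ref{thm:grid}). For $c>1$ the geometric mean of the district sizes is typically of order $n/k$, uniformly in $n$ and $k$. Consequently all but a small fraction of the districts are within a constant factor of $n/k$. For $c\le1$ the geometric mean is typically $o(n/k)$ as $n/k\to\infty$. So the known range of rapid mixing ends just where the bias begins to work.

Our main result is a positive answer to Question~\ref{q:mix}. We use the following form of ReCom. It is the reversible chain of Cannon, Duchin, Randall and Rule \cite{CDRR22}, with the population test replaced by a coin and the split repeated until it succeeds.

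\begin{definition}[$c$-biased ReCom]\label{def:recom}
One step of the chain is as follows.
\begin{enumerate}
\item Choose two districts uniformly at random. If they are not adjacent, do nothing. Otherwise let $U$ be their union.
\item Draw a uniform spanning tree of $G[U]$ and delete a uniformly random edge of it. Let $P',P''$ be the two parts, and let $e(P',P'')$ be the number of edges of $G$ between them.
\item With probability $\big(4|P'||P''|/|U|^2\big)^c/e(P',P'')$, replace the two districts by $P',P''$. Otherwise return to step 2.
\end{enumerate}
\end{definition}

We prove that \emph{for every fixed $c<13/6$, this chain and the up-down walk mix in polynomial time on every connected graph, for every $k$ and from every start} (Theorem~\ref{thm:recom}). The polynomial does not depend on $k$. For $c\le7/6$ the up-down walk still mixes in $O(m\log m)$ steps (Theorem~\ref{thm:logconcave}). Thus on the square grid, for $1<c<13/6$, ReCom is provably fast and most of its districts have the right order of size, however many there are.

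The answer to Question~\ref{q:all} is negative unless $\mathrm{NP}=\mathrm{RP}$ (Theorem~\ref{thm:hard}). So a theorem for all graphs needs some upper bound on $c$.

The earlier argument stops at $c=1$ because it uses a general fact: raising the coefficients of a log-concave polynomial to a power at most one preserves log-concavity \cite{ALOV19}. We show that forests have room to spare. The key is a matrix, indexed by the edges of a tree, that records how two cuts interact. It remains positive semidefinite at exponent $7/6$ (Lemma~\ref{lem:tree}). To reach $13/6$ we divide the bias between merging, which can carry exponent $1$, and splitting, which can carry $7/6$.

We do not sample exactly balanced plans, or plans within a small tolerance, in time polynomial in $k$. Our balance guarantee is up to constant factors and is proved only for the square grid. We do not claim that $7/6$ and $13/6$ are optimal, and on the grid we expect much more to be true.

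\begin{conjecture}
For every fixed $c$, the $c$-biased ReCom chain on the square grid mixes in time polynomial in $n$, uniformly in $k$.
\end{conjecture}

\paragraph{Related work}
Three lines of work are closest to this one.
\begin{itemize}
\item Approximation algorithms for counting the common bases of two matroids were found recently \cite{OAI26,CL26}. Chen and Liu \cite{CL26} also treat Hadamard products of log-concave measures, using an integrated Bochner method. For $c\le2$ our weight is the square of one known to be log-concave, so we do not claim that the mere existence of an efficient sampler in that range is new. The square-completion identity in Section~\ref{sec:recom} is of the same Bochner type and goes back to Boudou, Caputo, Dai Pra and Posta \cite{BCDP06}. What is new here is the inequality for trees, which takes us past both $c=1$ and $c=2$, the bounds for the two redistricting chains themselves, and the phase transition.
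\item Kassel, Kenyon and Wu \cite{KKW15} computed moments of the component size in a random two-component forest. Their formulas suggest the critical value $c=1$ when $k=2$. We need estimates that are uniform in $k$.
\item Frieze and Pegden \cite{FP23} prove mixing bounds for single-vertex chains on grid-like graphs with many parts. Their target is the uniform distribution on partitions.
\end{itemize}

\paragraph{Organization}
Section~\ref{sec:prelims} collects notation and standard facts. Section~\ref{sec:logconcave} proves the inequality for trees and the $O(m\log m)$ bound. Section~\ref{sec:recom} proves that ReCom mixes rapidly. Section~\ref{sec:grid} locates the critical bias on the grid, and Section~\ref{sec:hard} proves hardness for large $c$.

\section{Preliminaries}\label{sec:prelims}

Throughout, $G=(V,E)$ and $k$ are as in Definition~\ref{def:mu}. A forest is an acyclic set of edges, viewed as a spanning subgraph. Let $\F_j$ be the set of forests with $j$ components. Let $\chi(F)$ be the product of the sizes of the components of $F$, and put
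\[
Z^c_j=\sum_{F\in\F_j}\chi(F)^c .
\]
If $F\in\F_k$ is drawn with probability $\chi(F)^c/Z_k^c$, its components form a sample from $\mu^c_k$. Deleting an edge that splits a tree into parts of sizes $X$ and $Y$ multiplies $\chi$ by
\begin{equation}\label{eq:ratio}
XY/(X+Y)\in[1/2,\,n].
\end{equation}

\begin{definition}[Up-down walk]\label{def:updown}
From $F\in\F_k$, add a uniformly random edge $e\notin F$. Then move to a forest $F'\in\F_k$ contained in $F+e$, chosen with probability proportional to $\chi(F')^c$.
\end{definition}

\subsection{Markov Chains and Mixing Time}

We write $\tmix(\epsilon)$ for the number of steps after which a chain is within total variation distance $\epsilon$ of stationarity from every start. Running times count arithmetic operations. A kernel $\mathcal P$ that is reversible for $\mu$ has Dirichlet form $\mathcal E(f,f)=\langle f,(I-\mathcal P)f\rangle_\mu$.

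\begin{lemma}[see {\cite[Chapters 12 and 13]{LP17}}]\label{lem:gap}
If $\mathcal P$ has no negative eigenvalue and $\Var_\mu f\le\tau\,\mathcal E(f,f)$ for all $f$, then $\tmix(\epsilon)\le\lceil\tau\ln(1/(\epsilon\min_x\mu(x)))\rceil$.
\end{lemma}

The \emph{down-up walk} for a weight $\nu$ on $r$-element sets drops a uniformly random element, and then adds one with probability proportional to the weight of the resulting set.

\begin{theorem}[\cite{BH20,ALOVV21}]\label{thm:criterion}
Let $\nu\ge0$ be a weight on $r$-element sets whose support is the set of bases of a matroid. Suppose that for every set $J$ of size $r-2$, the matrix with zero diagonal and off-diagonal entries $\nu(J+i+j)$, $i,j\notin J$, has at most one positive eigenvalue. Then $\sum_S\nu(S)\prod_{i\in S}z_i$ is log-concave on the positive orthant, and the down-up walk has $\tmix(\epsilon)=O(r\log(r/\epsilon))$.
\end{theorem}

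\subsection{Entrywise Powers and Rooted Forests}

Write $K^{\circ j}$ for the entrywise $j$-th power of a matrix. Suppose that $K\succeq0$ has entries in $[0,1]$ and that $0<\theta\le1$. Let $K^{[\theta]}$ have entries $1-(1-K_{ee'})^\theta$. By the binomial series,
\begin{equation}\label{eq:schur}
K^{[\theta]}=\sum_{j\ge1}\gamma_jK^{\circ j},\qquad
\gamma_j=\frac\theta j\prod_{i=1}^{j-1}\Big(1-\frac\theta i\Big)\ge\frac{\theta(1-\theta)}{j^2}.
\end{equation}
Every term is positive semidefinite by the Schur product theorem.

For nonempty $A\subseteq V$, let $\F(A)$ be the set of forests in which each tree contains exactly one vertex of $A$. Write $P_v$ for the component of $v$. Let $L$ be the Laplacian of $G$, and let $L_A$ be $L$ with the rows and columns of $A$ deleted. The matrix-tree theorem \cite{Cha82} gives, for $u,v\notin A$,
\begin{equation}\label{eq:mtt}
|\F(A)|=\det L_A,\qquad |\{F\in\F(A+v):u\in P_v\}|=(L_A^{-1})_{uv}\,|\F(A)|.
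\end{equation}

\section{Fast sampling beyond $c=1$}\label{sec:logconcave}

\begin{theorem}\label{thm:logconcave}
For every connected graph, every $k$ and every $0\le c\le7/6$, the polynomial $\sum_{F\in\F_k}\chi(F)^c\prod_{e\notin F}z_e$ is log-concave, and the up-down walk has $\tmix(\epsilon)=O(m\log(m/\epsilon))$. Each step takes time $O(n)$.
\end{theorem}

The proof rests on the following matrix $R$, indexed by the edges of a forest $H$. Put $R_{ee}=1$, and put $R_{ee'}=0$ if $e,e'$ lie in different trees. Otherwise deleting $e$ and $e'$ cuts their tree into parts of sizes $X,Y,Z$, with $Y$ in the middle, and we put
\[
R_{ee'}=\frac{XZ}{(X+Y)(Y+Z)} .
\]
Since $(X+Y)(Y+Z)=Y(X+Y+Z)+XZ$, all $e\ne e'$ satisfy
\begin{equation}\label{eq:twocuts}
\frac{\chi(H)\,\chi(H-e-e')}{\chi(H-e)\,\chi(H-e')}=1-R_{ee'}\ \ge\ \frac1n .
\end{equation}

\begin{lemma}\label{lem:tree}
For every forest $H$, the matrix $K$ with entries $1-(1-R_{ee'})^{7/6}$ is positive semidefinite.
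\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:logconcave}]
The case $c=0$ is in \cite{ALOVV21}, so let $c>0$. The up-down walk is the down-up walk on the complements $E\setminus F$. These are the bases of the dual of a truncated graphic matroid. By Theorem~\ref{thm:criterion} it suffices to consider a set $H$ of $n-k+2$ edges and the following matrix $M$. Its entry $M_{ee'}$ is $\chi(H-e-e')^c$ if $e\neq e'$ and $H-e-e'$ is a forest, and is $0$ otherwise. We show that $M$ has at most one positive eigenvalue. If $H$ has three or more independent cycles then $M=0$, which leaves three cases.

\emph{No cycle.} Put $d_e=(\chi(H-e)/\chi(H))^c$. By \eqref{eq:twocuts},
\[
M_{ee'}=\chi(H)^c\,d_ed_{e'}\big(1-K^{[6c/7]}_{ee'}\big)
\]
for all $e,e'$. By Lemma~\ref{lem:tree} and \eqref{eq:schur}, $M$ is a rank one matrix minus a positive semidefinite matrix.

\emph{One cycle $C$.} If $e,e'\notin C$ then $M_{ee'}=0$. If $e\in C$ and $e'\notin C$, then $M_{ee'}$ depends only on $e'$. So on the hyperplane $\sum_{e\in C}\xi_e=0$, only pairs of edges of $C$ contribute to $\xi^{\top}M\xi$. Place these edges in order on the circle $\R/\Z$, so that the length of each arc is the fraction of the component of $C$ that lies between its ends. Then $M_{ee'}$ is a fixed positive multiple of $(t(1-t))^c$, where $t$ is the length of an arc from $e$ to $e'$. The Fourier series
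\[
t^2(1-t)^2=\frac3{\pi^4}\sum_{j\ge1}\frac{1-\cos2\pi jt}{j^4}\qquad(0\le t\le1)
\]
shows that the kernel $t^2(1-t)^2$ is conditionally negative definite. By Schoenberg's theorem \cite{Sch38}, so is its power with exponent $c/2\le1$. Hence $\xi^{\top}M\xi\le0$ on the hyperplane.

\emph{Two independent cycles.} Now $H-e-e'$ is a forest exactly when $\{e,e'\}$ is a basis of the cographic matroid of $H$, which has rank two. Such a forest has the same components as $H$. So $M$ is a positive multiple of the adjacency matrix of a complete multipartite graph, padded with zeros. It has one positive eigenvalue.

Finally, one traversal of $F+e$ finds all the component sizes needed for a step.
\end{proof}

We turn to Lemma~\ref{lem:tree}. On $[0,1]$ we have
\begin{equation}\label{eq:series}
1-(1-t)^{7/6}=\tfrac76\,t-\sum_{j\ge2}a_jt^j,\qquad a_j>0,\quad \sum_{j\ge2} a_j=\tfrac16,\quad\sum_{j\ge2} ja_j=\tfrac76 .
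\end{equation}
In contrast with \eqref{eq:schur}, every term but the first has the wrong sign. The idea is that each $R^{\circ j}$ is the covariance matrix of a Markov field on the tree, so its inverse is a sum of one term per vertex. This reduces the lemma to a $3\times3$ inequality. For a symmetric matrix $N$ of norm less than one, put
\[
\Psi(N)=(I+N)(I-N)^{-1}=2(I-N)^{-1}-I\ \succ\ 0 .
\]

\begin{lemma}\label{lem:local}
Let $x\ge y\ge z\ge0$ with $x+y+z<1$ and $y+z\le1/2$. Let $N_j$ be the symmetric $3\times3$ matrix with zero diagonal and entries $x^j,y^j,z^j$ in positions $(1,2),(1,3),(2,3)$. Then
\[
\tfrac76\,\Psi(N_1)\ \succeq\ \sum_{j\ge2}a_j\Psi(N_j).
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:tree}]
The matrix $K$ has one diagonal block per tree, so assume that $H$ is a tree. We allow arbitrary positive vertex weights, with $X,Y,Z$ denoting total weights. A vertex of degree above three can be replaced by a path whose vertices share its weight and its edges. The old matrix is a principal submatrix of the new one. So assume that all degrees are at most three.

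Let $o(e,e')$ be the weight on the side of $e$ away from $e'$, divided by the weight on the other side. Then $R_{ee'}=o(e,e')\,o(e',e)$. If an edge $g$ lies between $e$ and $e'$, then $o(g,e)\,o(g,e')=1$, and hence
\begin{equation}\label{eq:markov}
R_{ee'}=R_{eg}R_{ge'} .
\end{equation}

For a vertex $v$, let $I+N_j^v$ be the principal submatrix of $R^{\circ j}$ on the edges at $v$. Let $A\ge B\ge C$ be the fractions of the total weight that lie beyond these edges, with value $0$ for a missing edge. Then $A+B+C<1$. After padding with zeros, $N^v_j$ is the matrix $N_j$ of Lemma~\ref{lem:local} with
\[
x=\frac{AB}{(1-A)(1-B)},\qquad y=\frac{AC}{(1-A)(1-C)},\qquad z=\frac{BC}{(1-B)(1-C)} .
\]
The hypotheses of that lemma hold. Indeed,
\[
(1-x-y-z)(1-A)(1-B)(1-C)=1-A-B-C+2ABC>0 .
\]
Also $1-A$ and $1-B$ exceed $2C$, so $y+z\le(A+B)/(2(1-C))\le1/2$.

Next we claim that, with each summand padded by zeros,
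\begin{equation}\label{eq:inverse}
(R^{\circ j})^{-1}=\sum_v(I+N^v_j)^{-1}-I=\frac12\sum_v\Psi(N^v_j)^{-1}.
\end{equation}
This is the usual formula for decomposable Gaussian models, and it can be checked directly. Let $\eta$ be the column of $R^{\circ j}$ indexed by $e$. Let $g(v)$ be the edge at $v$ that points towards $e$, with $g(v)=e$ if $v\in e$. By \eqref{eq:markov}, the restriction of $\eta$ to the edges at $v$ is $\eta_{g(v)}$ times column $g(v)$ of $I+N_j^v$. The edge $e$ equals $g(v)$ for two vertices, and every other edge for one. Hence $\sum_v(I+N_j^v)^{-1}\eta=\eta+\mathbf 1_e$, which is the first equality. The second holds because $(I+N)^{-1}-\frac12I=\frac12\Psi(N)^{-1}$ and each edge has two ends.

A \emph{splitting} of $\xi\in\R^H$ is a decomposition $\xi=\sum_v\xi^v$ in which $\xi^v$ is supported on the edges at $v$. Then
\begin{equation}\label{eq:split}
\xi^{\top}R^{\circ j}\xi=\min_{\text{splittings}}\ 2\sum_v(\xi^v)^{\top}\Psi(N_j^v)\,\xi^v .
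\end{equation}
To see this, put $D_v=\frac12\Psi(N_j^v)^{-1}$ and $\eta=R^{\circ j}\xi$. We have $(\xi^v)^{\top}D_v^{-1}\xi^v\ge2\eta^{\top}\xi^v-\eta^{\top}D_v\eta$, with equality for $\xi^v=D_v\eta$. Now sum over $v$ and use \eqref{eq:inverse}.

Take the splitting that is optimal for $j=1$, and use it as an upper bound for every $j\ge2$. By \eqref{eq:series} and Lemma~\ref{lem:local},
\[
\xi^{\top}K\xi\ \ge\ 2\sum_v(\xi^v)^{\top}\Big(\tfrac76\Psi(N^v_1)-\sum_{j\ge2}a_j\Psi(N^v_j)\Big)\xi^v\ \ge\ 0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
For $\xi\in\R^3$ use the orthonormal coordinates $u=(\xi_1-\xi_2)/\sqrt2$, $v=(\xi_1+\xi_2)/\sqrt2$ and $w=\xi_3$. Put
\begin{gather*}
p_j=\frac{y^j-z^j}{\sqrt2},\qquad q_j=\frac{y^j+z^j}{\sqrt2},\qquad r_j=\frac{1-x^j}{1+x^j},\\
s_j=1-\frac{p_j^2}{1+x^j}-\frac{q_j^2}{1-x^j},\qquad t_j=w+\frac{p_ju}{1+x^j}+\frac{q_jv}{1-x^j}.
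\end{gather*}
We omit the index when $j=1$. The number $s_j>0$ is the Schur complement of the upper left $2\times2$ block of $I-N_j$. Block inversion gives
\[
\xi^{\top}\Psi(N_j)\,\xi=r_ju^2+v^2/r_j-w^2+2t_j^2/s_j .
\]
Writing $r_j=\tanh(j\omega)$ with $x=e^{-2\omega}$ shows that $r\le r_j\le\min(1,jr)$. By \eqref{eq:series}, the difference of the two quadratic forms in the lemma is therefore at least
\[
\Delta=hu^2+\frac{v^2}r+\frac{7t^2}{3s}-w^2-\sum_{j\ge2}\frac{2a_jt_j^2}{s_j},
\qquad\text{where } h=\sum_{j\ge2}a_j(jr-1)^+ .
\]

First we bound the negative terms. Let $j\ge2$. Since $y^4+z^4\le y^3(1-x)$ and $y\le\min(x,1/2)$,
\[
s_j\ge1-\frac{y^4+z^4}{1-x^2}\ge1-\frac{y^3}{1+y}\ge\frac{11}{12}.
\]
Also $0\le p_j\le p(y+z)\le p(1-x)\le p/(1+x)$ and $0\le q_j/(1-x^j)\le q/(1-x)$. So the coefficients of $u$ and $v$ in $t_j$ lie between $0$ and their values in $t$. Hence $|w|$ and all the $|t_j|$ are at most $|t|+p|u|/(1+x)+q|v|/(1-x)$. As $1+2\cdot\frac16\cdot\frac{12}{11}=\frac{15}{11}$, we get
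\[
\Delta\ge hu^2+\frac{v^2}r+\frac{7t^2}{3s}-\frac{15}{11}\Big(|t|+\frac{p|u|}{1+x}+\frac{q|v|}{1-x}\Big)^2 .
\]
By Cauchy--Schwarz it suffices to prove
\begin{equation}\label{eq:goal}
\frac{p^2}{(1+x)^2h}+\Big(\frac{3s}7+\frac{q^2}{1-x^2}\Big)\le\frac{11}{15}.
\end{equation}

For the first term, write $h=r\,\Pi(1/r)$ with $\Pi(\tau)=\sum_ja_j(j-\tau)^+$. For positive integers $J$,
\[
\Pi(J)=\prod_{i=1}^{J-1}\Big(1-\frac1{6i}\Big).
\]
Indeed, the right side is the coefficient of $X^{J-1}$ in $(1-X)^{-5/6}$. So both sides have second difference $a_J$ at each $J\ge2$, and by \eqref{eq:series} they agree at $J=1,2$. Thus $\Pi(3)=55/72>3/4$, and $J\,\Pi(J)$ increases with $J$. Since $\Pi$ is linear between integers, $\Pi(\tau)\ge9/(4\tau)$ for all real $\tau\ge3$.

If $x\ge1/2$, then $1/r\ge3$, so $h\ge9r^2/4$, while $p^2/(1+x)^2\le r^2/2$. If $x\le1/2$, then $h\ge\Pi(3)/3\ge1/4$, while $p^2/(1+x)^2\le x^2/(2(1+x)^2)\le1/18$. In both cases the first term of \eqref{eq:goal} is at most $2/9$.

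Since $s\le1-q^2/(1-x)$, the bracket in \eqref{eq:goal} is at most
\[
\frac37+\frac{(4-3x)\,q^2}{7(1-x^2)}\ \le\ \frac37+\frac1{14}=\frac12 .
\]
For $x\le1/2$ this uses $q^2\le1/8$ and $4-3x\le4(1-x^2)$. For $x\ge1/2$ it uses $q^2/(1-x^2)\le r/2\le1/6$ and $4-3x\le3$. Finally $\frac29+\frac12=\frac{13}{18}<\frac{11}{15}$.
\end{proof}

We remark that Lemma~\ref{lem:tree} is false with exponent $2$. Take three paths of lengths $t^2,t,t$ joined at one end. On the three central edges, the off-diagonal entries of $1-(1-R)^2$ tend to $\frac34,\frac34,0$ as $t\to\infty$, and the limiting determinant is negative.

\section{Softly balanced ReCom is rapidly mixing}\label{sec:recom}

\begin{theorem}\label{thm:recom}
There is an absolute constant $D$ such that for every $0\le c<13/6$ there is a constant $C_c$ with the following property. On every connected graph and for every $k$, both $c$-biased ReCom and the up-down walk have
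\[
\tmix(\epsilon)\le C_c\,n^D\log(2/\epsilon).
\]
The stationary distribution of ReCom is $\mu^c_k$, and each of its steps takes expected polynomial time.
\end{theorem}

In this section $X\lesssim Y$ means $X\le C_c\,n^{O(1)}Y$ with an absolute exponent. Write $\pi=\chi^c$. By \eqref{eq:ratio}, changing a bounded number of edges changes $\pi$ by at most a factor $n^{O(1)}$, and we use this freely. An edge is \emph{addable} to a forest $S$ if it joins two different components of $S$. For $f:\F_k\to\R$ define
\[
\mathcal X(f)=\sum_{S\in\F_{k+1}}\pi(S)\sum_{e,e'\text{ addable}}\big(f(S+e)-f(S+e')\big)^2 .
\]
This form measures how $f$ changes under arbitrary exchanges of one edge. We will bound the variance by $\mathcal X$, using an auxiliary chain in which the number of districts may change by one. We will also show that every exchange can be carried out by a short sequence of ReCom moves.

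\begin{lemma}\label{lem:exchange}
If $0\le c<13/6$, every $f:\F_k\to\R$ satisfies $\min_{a\in\R}\sum_{F\in\F_k}\pi(F)(f(F)-a)^2\lesssim\mathcal X(f)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:recom}]
The left side in Lemma~\ref{lem:exchange} is $Z_k^c\Var f$. For both chains, $\ln(1/\min\mu)$ is polynomial in $n$. By Lemma~\ref{lem:gap}, it suffices to show that each chain has no negative eigenvalue and satisfies $\mathcal X(f)\lesssim Z^c_k\,\mathcal E(f,f)$.

The kernel of the up-down walk is the product of an operator and its adjoint. It moves from $S+e$ to $S+e'$ with probability at least $n^{-O(1)}$. This settles the up-down walk.

For ReCom, one round of step 2 proposes the split $\{P',P''\}$ with probability
\[
\frac{T(P')\,T(P'')\,e(P',P'')}{T(U)\,(|U|-1)} .
\]
Step 3 accepts with probability at least $n^{-c}/m$, which gives the running time. The accepted split has probability proportional to $T(P')T(P'')(|P'||P''|)^c$. So a step chooses a family $\mathcal D$ of $k-2$ districts, and resamples the plan from $\mu^c_k$ conditioned on containing $\mathcal D$. This also holds if the other two districts are not adjacent, since the conditional law is then a point mass. Let $f$ be a function on plans and let $f_{\mathcal D}$ be its conditional mean. The chain is reversible for $\mu^c_k$, the form $\langle f,\mathcal Pf\rangle$ is a nonnegative combination of the numbers $f_{\mathcal D}^2$, and
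\begin{equation}\label{eq:recomform}
Z_k^c\,\mathcal E(f,f)=\binom k2^{-1}\sum_{F\in\F_k}\ \sum_{\mathcal D}\pi(F)\,(f(F)-f_{\mathcal D})^2 .
\end{equation}
Here $f$ is viewed as a function on forests, and $\mathcal D$ ranges over the families of $k-2$ components of $F$.

Fix $S\in\F_{k+1}$. Say that two addable edges \emph{touch} if some component of $S$ meets both. Since $G$ is connected, any two addable edges are linked by a sequence of distinct addable edges in which consecutive ones touch. Hence
\[
\big(f(S+e)-f(S+e')\big)^2\le m\sum_{g,g'\text{ touching}}\big(f(S+g)-f(S+g')\big)^2 .
\]
Two touching edges meet at most three components of $S$. So $S+g$ and $S+g'$ share a family $\mathcal D$ of $k-2$ components, and the corresponding term is at most $2(f(S+g)-f_{\mathcal D})^2+2(f(S+g')-f_{\mathcal D})^2$. When we sum over $S,e,e'$, each pair $(F,\mathcal D)$ arises at most $n^{O(1)}$ times. By \eqref{eq:recomform}, $\mathcal X(f)\lesssim Z_k^c\,\mathcal E(f,f)$.
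\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exchange}]
Put $\theta=6c/13<1$, $\alpha=\chi^\theta$ and $\beta=\chi^{7\theta/6}$, so that $\pi=\alpha\beta$. Consider the continuous-time chain on $\Omega=\F_{k-1}\cup\F_k\cup\F_{k+1}$ with rates
\[
S\to S+e\ \text{ at rate }\ \frac{\alpha(S+e)}{\alpha(S)},\qquad\quad
S\to S-e\ \text{ at rate }\ \frac{\beta(S-e)}{\beta(S)},
\]
whenever both forests lie in $\Omega$. It is irreducible by basis exchange. It is reversible for $\pi$, because the flow between $S$ and $S+e$ is $\alpha(S+e)\beta(S)$ in both directions. Let $\cL$ be its generator, and use the inner product with weights $\pi$. For $f:\Omega\to\R$ write $\cL f(S)=\sum_e\partial_e$, where $\partial_e$ is the rate of toggling $e$ at $S$ times the resulting change in $f$. Up to polynomial factors, $-\langle f,\cL f\rangle$ equals $\mathcal A(f)+\mathcal B(f)$, where
\begin{align*}
\mathcal A(f)&=\sum_{H\in\F_{k-1}}\pi(H)\sum_{e\in H}\big(f(H-e)-f(H)\big)^2,\\
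\mathcal B(f)&=\sum_{S\in\F_{k+1}}\pi(S)\sum_{e\text{ addable}}\big(f(S+e)-f(S)\big)^2 .
\end{align*}

First, we show that $\mathcal A(f)\lesssim\|\cL f\|^2$. We bound $(\cL f)^2$ on each of the three levels.

\emph{Let $S\in\F_{k+1}$.} For an addable edge $e$ joining components $P$ and $P'$, put $\phi_e=\mathbf 1_P/|P|-\mathbf 1_{P'}/|P'|$. Then $\chi(S+e)/\chi(S)=\|\phi_e\|^2$. If $e,e'$ join different pairs of components, a direct calculation gives
\[
\chi(S+e+e')/\chi(S)=\|\phi_e\|^2\|\phi_{e'}\|^2-\langle\phi_e,\phi_{e'}\rangle^2 .
\]
If they join the same pair, the right side is $0$. Let $\Gamma\succeq0$ be the matrix of squared cosines between the vectors $\phi_e$. Since $\Gamma^{[\theta]}\succeq0$,
\begin{equation}\label{eq:bottom}
(\cL f(S))^2\ \ge\sum_{e,e':\ S+e+e'\in\F_{k-1}}\frac{\alpha(S)\,\alpha(S+e+e')}{\alpha(S+e)\,\alpha(S+e')}\,\partial_e\partial_{e'} .
\end{equation}
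For $\theta=0$ this follows by letting $\theta\downarrow0$.

\emph{Let $H\in\F_{k-1}$,} and let $K$ be as in Lemma~\ref{lem:tree}. By \eqref{eq:twocuts} its off-diagonal entries lie in $[0,1-n^{-2}]$. For $j=n^3$, those of $K^{\circ j}$ are at most $e^{-n}\le1/(2n)$, so $K^{\circ j}\succeq I/2$. By \eqref{eq:schur}, $K^{[\theta]}\succeq\kappa I$ with $\kappa=\theta(1-\theta)n^{-6}/2$. Using \eqref{eq:twocuts} again, this says that
\begin{equation}\label{eq:top}
(\cL f(H))^2\ \ge\ \kappa\sum_{e\in H}\partial_e^2+\sum_{e\ne e'}\frac{\beta(H)\,\beta(H-e-e')}{\beta(H-e)\,\beta(H-e')}\,\partial_e\partial_{e'} .
\end{equation}
For $\theta=0$ this is an identity with $\kappa=1$.

\emph{Let $F\in\F_k$.} Separating deletions from additions gives
\begin{equation}\label{eq:middle}
(\cL f(F))^2\ \ge\ 2\sum_{e\in F}\ \sum_{e'\text{ addable}}\partial_e\partial_{e'} .
\end{equation}

Multiply \eqref{eq:bottom}, \eqref{eq:top} and \eqref{eq:middle} by $\pi$, and sum over $\Omega$. Each product $\partial_e\partial_{e'}$ with $e\ne e'$ sits at a corner of a unique square
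\[
S,\quad S+e,\quad S+e',\quad H=S+e+e'\qquad(S\in\F_{k+1},\ H\in\F_{k-1}).
\]
At each of the four corners, the product of the two changes in $f$ has the same total coefficient $2\alpha(H)\beta(S)$. Let $f_0,f_1,f_2,f_3$ be the values of $f$ at the corners, in the order above. The four products add up to
\begin{multline*}
(f_1-f_0)(f_2-f_0)+(f_0-f_1)(f_3-f_1)+(f_0-f_2)(f_3-f_2)+(f_1-f_3)(f_2-f_3)\\
=(f_0-f_1-f_2+f_3)^2\ \ge\ 0 .
\end{multline*}
So $\|\cL f\|^2\ge\kappa\sum_H\pi(H)\sum_e\partial_e^2$, which gives $\mathcal A(f)\lesssim\|\cL f\|^2$.

Second, we show that $\mathcal B(f)\lesssim\|\cL f\|^2$. Let $e,e'$ be addable to $S\in\F_{k+1}$. If they join different pairs of components, then $S+e$ and $S+e'$ have the common neighbor $S+e+e'\in\F_{k-1}$. If they join the same pair, we pass through $S+g$ for an addable edge $g$ that joins another pair. Such an edge exists because $G$ is connected and $k+1\ge3$. Each forest in $\F_{k-1}$ is used at most $n^{O(1)}$ times, so $\mathcal X(f)\lesssim\mathcal A(f)$. Now let $b_{e'}$ be the rate of adding $e'$ to $S$. Then
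\[
\Big(\sum_{e'}b_{e'}\Big)\big(f(S+e)-f(S)\big)=\cL f(S)+\sum_{e'}b_{e'}\big(f(S+e)-f(S+e')\big).
\]
Hence $\mathcal B(f)\lesssim\|\cL f\|^2+\mathcal X(f)\lesssim\|\cL f\|^2$.

We have shown that $-\langle f,\cL f\rangle\lesssim\|\cL f\|^2$ for all $f$. Applied to eigenfunctions, this says that every nonzero eigenvalue $\lambda$ of $-\cL$ satisfies $1\lesssim\lambda$. Therefore
\[
\min_a\sum_{S\in\Omega}\pi(S)(f(S)-a)^2\lesssim\mathcal A(f)+\mathcal B(f).
\]
Finally, given $f$ on $\F_k$, extend it to $\Omega$ by copying to each other forest the value at one of its neighbors. Two distinct forests in $\F_k$ with a common neighbor differ by one exchange, and they have at most two common neighbors. So the extension satisfies $\mathcal A(f)+\mathcal B(f)\lesssim\mathcal X(f)$, and the lemma follows.
\end{proof}

\section{Balance of the districts on the grid}\label{sec:grid}

In this section $G$ is the $\ell\times\ell$ grid, $n=\ell^2$, and $\sigma=n/k$ is the ideal district size. The \emph{balance} of a plan is the geometric mean of its district sizes divided by their arithmetic mean:
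\[
\bal=\frac1\sigma\Big(\prod_{i=1}^k|P_i|\Big)^{1/k}\in(0,1].
\]
The constants $C$ are absolute, the constants $C_c$ depend only on $c$, and both may change from line to line.

\begin{theorem}\label{thm:grid}
The following hold under $\mu^c_k$ for all $\ell$, all $2\le k<n$ and all $0<\delta<1$.
\begin{enumerate}
\item If $c>1$, then $\Pr[\bal\le\delta]\le(C_c\,\delta^{(c-1)/2})^k$. Moreover, for every $0<\eta<1$ there is $\rho=\rho(c,\eta)$ such that, with probability at least $1-\eta^k$, at least $(1-\eta)k$ districts have size in $[\sigma/\rho,\rho\sigma]$.
\item If $0\le c\le1$, then $\Pr[\bal\ge\delta]\le\big(C/(\delta^4\ln\sigma)\big)^{k-1}$.
\item If $c=1$ and $\rho\ge1$, the expected number of districts with size in $[\sigma/\rho,\rho\sigma]$ is at most $1+C\rho^3k/\ln\sigma$.
\end{enumerate}
\end{theorem}

We estimate the normalized partition function $\zeta(c)=Z^c_k/(\sigma^{ck}T(V))$ up to factors $C^k$. It is log-convex and nonincreasing in $c$, and
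\begin{equation}\label{eq:moment}
\E_{\mu^c_k}[\bal^{tk}]=\zeta(c+t)/\zeta(c).
\end{equation}
The lower bounds come from the spectrum of the Laplacian. The upper bound comes from dissolving a small district into its neighbors.

\begin{lemma}\label{lem:lower}
We have $Z^1_k\ge\frac1{20}\sigma\ln\sigma\cdot Z^1_{k-1}$, $\ \zeta(1)\ge(\frac1{20}\ln\sigma)^{k-1}$ and $\zeta(2)\ge80^{-k}$.
\end{lemma}

\begin{proof}
The Laplacian has an orthonormal basis of eigenvectors that are products of cosines, with entries bounded by $2/\sqrt n$. The eigenvalues are $4\sin^2\frac{\pi a}{2\ell}+4\sin^2\frac{\pi b}{2\ell}$ for $0\le a,b<\ell$. List them as $0=\lambda_0<\lambda_1\le\dots\le\lambda_{n-1}$. The pairs with $a,b\le\sqrt j$ show that $\lambda_j\le20j/n$. Also $\prod_{j\ge1}\lambda_j=nT(V)$.

Summing \eqref{eq:mtt} over $|A|=k$ gives $Z_k^1=nT(V)\,e_{k-1}$, where $e_i$ is the $i$-th elementary symmetric function of $1/\lambda_1,\dots,1/\lambda_{n-1}$. Now
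\[
(k-1)\,e_{k-1}\ \ge\ e_{k-2}\sum_{j\ge k-1}\frac1{\lambda_j}\ \ge\ e_{k-2}\,\frac n{20}\ln\sigma .
\]
This is the first claim. Applying it with $2,\dots,k$ in place of $k$, and using $Z_1^1=nT(V)$, gives the second.

For the third, let the columns of $\Phi\in\R^{n\times k}$ be the eigenvectors for $\lambda_0,\dots,\lambda_{k-1}$. Write $L=B^{\top}B$, where $B$ is the signed incidence matrix. Compute the coefficient of $t^k$ in $\det(L+t\Phi\Phi^{\top})$ in the eigenbasis, and also by Cauchy--Binet:
\[
\prod_{j\ge k}\lambda_j=\sum_{F\in\F_k}\det\begin{pmatrix}B_F\\ \Phi^{\top}\end{pmatrix}^2
=\sum_{F\in\F_k}\det\big(\Phi^{\top}\mathbf 1_{P_1},\dots,\Phi^{\top}\mathbf 1_{P_k}\big)^2 .
\]
For the last equality, choose a root in each tree and add the other columns of that tree to the column of the root. The root columns of $B_F$ become zero, and its remaining columns have determinant $\pm1$. Each row of $\Phi$ has squared norm at most $4/\sigma$, so $\|\Phi^{\top}\mathbf 1_P\|^2\le4|P|^2/\sigma$. By Hadamard's inequality the right side is at most $(4/\sigma)^kZ_k^2$. The left side is $nT(V)/\prod_{j=1}^{k-1}\lambda_j\ge(\sigma/20)^kT(V)$.
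\end{proof}

\begin{lemma}\label{lem:small}
For $c\ge1$ and $1\le s\le n/2$,
\[
\sum_{F\in\F_k}\ \sum_{i:\,|P_i|\le s}|P_i|^2\prod_{j\ne i}|P_j|^c\ \le\ C\,s\,(n+sk)\,Z^c_{k-1}.
\]
\end{lemma}

\begin{proof}
For a set $\Lambda$ of $k-1$ vertices put $W_\Lambda(F)=\prod_{r\in\Lambda}|P_r|^{c-1}$. Choosing a root in each tree shows that $Z^c_{k-1}=\sum_\Lambda\sum_{F\in\F(\Lambda)}W_\Lambda(F)$, and that the left side of the lemma equals
\[
\Sigma=\sum_\Lambda\ \sum_{v\notin\Lambda}\ \sum_{F\in\F(\Lambda+v)}W_\Lambda(F)\,|P_v|\,\mathbf 1\{|P_v|\le s\}.
\]
Let $a=\lceil\sqrt{2s}\,\rceil\le\ell$, and partition the grid into boxes with side lengths in $[a,2a]$. Let $Q$ consist of one uniformly random vertex from each box. Each vertex is in $Q$ with probability at most $a^{-2}\le1/(2s)$. Hence $\mathbf 1\{|P_v|\le s\}\le2\Pr[Q\cap P_v=\emptyset]$.

First, we remove the tree of $v$. Fix $\Lambda$ and $Q$. Suppose that $F\in\F(\Lambda)$, or that $F\in\F(\Lambda+v)$ and $Q\cap P_v=\emptyset$. The \emph{skeleton} of $F$ consists of $\Lambda$ and the paths in $F$ from $Q$ to $\Lambda$. Let $H$ be a possible skeleton, with vertex set $A$. The forests of the first kind with skeleton $H$ are the forests $H\cup F'$ with $F'\in\F(A)$. Those of the second kind require $v\notin A$, and they are the forests $H\cup F'$ with $F'\in\F(A+v)$. We claim that for $u,v\notin A$,
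\begin{equation}\label{eq:dissolve}
\sum_{F'\in\F(A+v):\ u\in P_v}W_\Lambda(H\cup F')\ \le\ (L_A^{-1})_{uv}\sum_{F'\in\F(A)}W_\Lambda(H\cup F').
\end{equation}
By \eqref{eq:mtt}, it suffices to compare the averages of $W_\Lambda$ over the two index sets. On the left, condition on the path $\gamma$ from $u$ to $v$. The rest of $F'$ is then uniform in $\F(A\cup V(\gamma))$. Run Wilson's cycle popping \cite{Wil96} with root set $A$, whose result does not depend on the order of popping. Begin by popping only cycles that avoid $\gamma$. When none is left, the arrows out of the vertices not on $\gamma$ form a uniform element of $\F(A\cup V(\gamma))$. Continuing to the end gives a uniform element of $\F(A)$. A vertex whose arrows already lead to $A$ is never popped again, so the tree of each vertex of $A$ can only grow. Since $c\ge1$, the weight $W_\Lambda$ does not decrease. This proves \eqref{eq:dissolve}.

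Sum over $u,v,H$ and $\Lambda$, and average over $Q$. We obtain
\[
\Sigma\le2\sum_\Lambda\sum_{F\in\F(\Lambda)}W_\Lambda(F)\ \E_Q\big[\mathbf 1^{\top}L_A^{-1}\mathbf 1\big],
\]
where $A$ is the vertex set of the skeleton of $F$, and the quadratic form is $0$ if $A=V$.

Second, we show that this expectation is at most $Cs(n+sk)$ for every $\Lambda$ and $F$. Let $\mathcal D(f)=f^{\top}Lf$. Then $\mathbf 1^{\top}L_A^{-1}\mathbf 1$ is the maximum of $(\sum_Vf)^2/\mathcal D(f)$ over nonzero $f\ge0$ that vanish on $A$. All distances below are in the $\ell_\infty$ norm. For a box $X$, let $X^+$ be the rectangle of grid vertices within distance $a$ of $X$, and let $\mathcal D_X$ be the energy of $f$ on the edges inside $X^+$. Each vertex is in at most nine of these rectangles, so $\sum_X\mathcal D_X\le9\mathcal D(f)$.

Let $q$ be the point of $Q$ in $X$, and let $d_X=\min(a,\operatorname{dist}(q,\Lambda))$. The path from $q$ to $\Lambda$ lies in $A$, and it meets at least $d_X+1$ rows or $d_X+1$ columns of $X^+$. Say it meets that many rows. One of them carries energy at most $\mathcal D_X/(d_X+1)$ and contains a zero of $f$. So $f^2\le4a\,\mathcal D_X/(d_X+1)$ on that row. Moving along columns from this row and applying Cauchy--Schwarz gives
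\[
\sum_{X^+}f\ \le\ 16a^2\sqrt{\frac{4a\,\mathcal D_X}{d_X+1}}+16a^2\sqrt{\mathcal D_X}\ \le\ Ca^2\sqrt{\frac{a\,\mathcal D_X}{d_X+1}} .
\]
Summing over boxes and applying Cauchy--Schwarz again, we get $\mathbf 1^{\top}L_A^{-1}\mathbf 1\le Ca^4\sum_Xa/(d_X+1)$. Finally,
\[
\E_Q\sum_X\frac a{d_X+1}\ \le\ \frac n{a^2}+\sum_{r\in\Lambda}\ \sum_{q:\,\|q-r\|\le a}\frac1{a^2}\cdot\frac a{1+\|q-r\|}\ \le\ \frac n{a^2}+9k .
\]
Since $a^2\le8s$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:grid}]
We first show that
\begin{equation}\label{eq:zeta}
C_c^{-k}\le\zeta(c)\le C_c^k\qquad\text{for every }c>1 .
\end{equation}
In every plan, at least $k/2$ districts have size at most $s_0=\min(2\sigma,n/2)$. A district with size in $(s/2,s]$ has $|P|^c\le2s^{c-2}|P|^2$. Apply Lemma~\ref{lem:small} with $s=s_0,s_0/2,s_0/4,\dots$ as long as $s\ge1$, noting that $sk\le2n$. This gives
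\[
\frac k2\,Z^c_k\ \le\ Cn\,Z_{k-1}^c\sum_ss^{c-1}\ \le\ C_c\,n\,\sigma^{c-1}Z^c_{k-1}.
\]
The last step is where $c>1$ is needed. Thus $Z_j^c\le C_c(n/j)^cZ^c_{j-1}$ for $2\le j\le k$. Since $Z_1^c=n^cT(V)$ and $k!\ge(k/e)^k$, the upper bound in \eqref{eq:zeta} follows. For $c\le2$ the lower bound follows from $\zeta(c)\ge\zeta(2)\ge80^{-k}$. For $c>2$ it follows from log-convexity at the points $3/2$, $2$ and $c$.

For the first item, apply Markov's inequality and \eqref{eq:moment} with $t=-(c-1)/2$. For its second sentence, choose $\delta$ so that the probability bound is at most $\eta^k$. Put $x_i=|P_i|/\sigma$. If $\bal>\delta$, then $\sum_i(x_i-1-\ln x_i)<k\ln(1/\delta)$. Every term is nonnegative, and it is at least $\ln\rho-1$ when $x_i\notin[1/\rho,\rho]$. So we may take $\ln\rho=1+\eta^{-1}\ln(1/\delta)$.

For the second item, \eqref{eq:moment} with $t=2-c$ gives
\[
\Pr[\bal\ge\delta]\le\delta^{-2k}\,\zeta(2)/\zeta(1)\le(C/\delta^2)^k(\ln\sigma)^{-(k-1)} .
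\]
Now use $k\le2(k-1)$.

For the third item, at most one district is larger than $n/2$. Apply Lemma~\ref{lem:small} with $c=1$ and $s=\min(\rho\sigma,n/2)$, and use $|P|\le(\rho/\sigma)|P|^2$ for $|P|\ge\sigma/\rho$. The expected number of other districts in the range is at most $C\rho^3nZ^1_{k-1}/Z_k^1$. By Lemma~\ref{lem:lower}, this is at most $C\rho^3k/\ln\sigma$.
\end{proof}

The same estimates remove $k$ from the exponent of $n$ for every constant bias.

\begin{corollary}
For every fixed $c\ge0$, the distribution $\mu^c_k$ on the square grid can be sampled within total variation distance $\epsilon$ in expected time $C_c^k\,n^2\log(n/\epsilon)$.
\end{corollary}

\begin{proof}
For $c\le7/6$ use Theorem~\ref{thm:logconcave}. Otherwise draw from $\mu_k^{7/6}$ and accept with probability $\bal^{(c-7/6)k}$. By \eqref{eq:moment} and \eqref{eq:zeta}, the acceptance probability $p$ is at least $C_c^{-k}$. It suffices to run the walk to accuracy $\epsilon\,C_c^{-k}/4$ in each trial.
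\end{proof}

\section{Sampling with a large bias is hard}\label{sec:hard}

\begin{theorem}\label{thm:hard}
There is a constant $c_0$ such that the following holds for every fixed $c\ge c_0$. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm samples from $\mu^c_{n/3}$ within total variation distance $1/4$ on all connected graphs of bounded degree with $3\mid n$.
\end{theorem}

\begin{proof}
Petrank \cite{Pet94} proved that there are constants $\Delta$ and $\eta>0$ for which the following problem is NP-hard. We are given a family of triples on $3q$ elements, with each element in at most $\Delta$ triples. We must distinguish families with $q$ disjoint triples from families with at most $(1-\eta)q$ disjoint triples. We show that in a connected family of the first kind, a sampler finds more than $(1-\eta)q$ disjoint triples with probability at least $1/2$. Repeating this on each connected component of an instance then solves the problem with one-sided error.

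We use the classical gadget for partitioning into three-vertex paths \cite{GJ79}. Take one vertex per element. For each triple $\{x_1,x_2,x_3\}$ add nine vertices $a_i,b_i,d_i$, the path $a_1a_2a_3$, and edges from $b_i$ to each of $a_i,d_i,x_i$. The graph is connected, has bounded degree, and has at most $11\Delta q$ edges. A set of $q$ disjoint triples gives a plan in which every district has size three. For a chosen triple use $\{a_1,a_2,a_3\}$ and the sets $\{d_i,b_i,x_i\}$. For any other triple use the sets $\{d_i,b_i,a_i\}$.

Now consider a plan with $j$ districts of size other than three. They cover exactly $3j$ vertices. Call a triple \emph{clean} if they contain none of its twelve vertices. All but at most $3j\Delta$ triples are clean. In a clean triple, the district of $d_i$ is $\{d_i,b_i,a_i\}$ or $\{d_i,b_i,x_i\}$. Any remaining vertices $a_i$ must form a district by themselves. So the triple takes either all three of its elements or none. An element whose triples are all clean is taken by one of them, because its district contains one of its neighbors $b_i$. There are at least $3q-9j\Delta$ such elements, so the plan yields at least $q-3j\Delta$ disjoint triples.

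Put $y_i=|P_i|/3$. Since these numbers average to one, $\prod_iy_i=\prod_iy_ie^{1-y_i}\le0.96^j$. There are at most $2^{11\Delta q}$ forests, and at least one has $j=0$. So $j\ge\eta q/(3\Delta)$ has probability at most $2^{11\Delta q}\,0.96^{c\eta q/(3\Delta)}$ under $\mu^c_{n/3}$. This is at most $1/4$ once $c$ is a large enough constant.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BUD26} H.~A. Akitaya, S.~Cannon, G.~Herschlag, G.~Schoenbach, K.~Tapp and J.~Tucker-Foltz. The balanced up-down walk. arXiv:2602.11993, 2026.

\bibitem{ALOV19} N.~Anari, K.~Liu, S.~Oveis Gharan and C.~Vinzant. Log-concave polynomials II: high-dimensional walks and an FPRAS for counting bases of a matroid. In \emph{STOC}, 2019.

\bibitem{ALOVV21} N.~Anari, K.~Liu, S.~Oveis Gharan, C.~Vinzant and T.-D. Vuong. Log-concave polynomials IV: approximate exchange, tight mixing times, and near-optimal sampling of forests. In \emph{STOC}, 2021.

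\bibitem{BCDP06} A.-S. Boudou, P.~Caputo, P.~Dai Pra and G.~Posta. Spectral gap estimates for interacting particle systems via a Bochner-type identity. \emph{J. Funct. Anal.} 232, 2006.

\bibitem{BH20} P.~Br\"and\'en and J.~Huh. Lorentzian polynomials. \emph{Ann. of Math.} 192, 2020.

\bibitem{CDRR22} S.~Cannon, M.~Duchin, D.~Randall and P.~Rule. Spanning trees and redistricting: new methods for sampling and validation. arXiv:2210.01401, 2022.

\bibitem{CPT24} S.~Cannon, W.~Pegden and J.~Tucker-Foltz. Sampling balanced forests of grids in polynomial time. In \emph{STOC}, 2024.

\bibitem{Cha82} S.~Chaiken. A combinatorial proof of the all minors matrix tree theorem. \emph{SIAM J. Algebraic Discrete Methods} 3, 1982.

\bibitem{CLLV22} M.~Charikar, P.~Liu, T.~Liu and T.-D. Vuong. On the complexity of sampling redistricting plans. arXiv:2206.04883, 2022.

\bibitem{CL26} X.~Chen and K.~Liu. An FPRAS for counting common bases of two matroids. arXiv:2610.06724, 2026.

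\bibitem{DDS21} D.~DeFord, M.~Duchin and J.~Solomon. Recombination: a family of Markov chains for redistricting. \emph{Harvard Data Science Review} 3(1), 2021.

\bibitem{FP23} A.~Frieze and W.~Pegden. Subexponential mixing for partition chains on grid-like graphs. arXiv:2206.00579, 2022.

\bibitem{GJ79} M.~R. Garey and D.~S. Johnson. \emph{Computers and Intractability}. Freeman, 1979.

\bibitem{Gold26} M.~Gold. Adversarial configurations for the ReCom transition function. arXiv:2606.01333, 2026.

\bibitem{KKW15} A.~Kassel, R.~Kenyon and W.~Wu. Random two-component spanning forests. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 51, 2015.

\bibitem{LP17} D.~A. Levin and Y.~Peres. \emph{Markov Chains and Mixing Times}, second edition. AMS, 2017.

\bibitem{OAI26} OpenAI. Approximate counting of common bases of two matroids. Preprint, github.com/openai/math, 2026.

\bibitem{Pet94} E.~Petrank. The hardness of approximation: gap location. \emph{Computational Complexity} 4, 1994.

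\bibitem{Sch38} I.~J. Schoenberg. Metric spaces and positive definite functions. \emph{Trans. Amer. Math. Soc.} 44, 1938.

\bibitem{TF23} J.~Tucker-Foltz. Locked polyomino tilings. Preprint, 2023.

\bibitem{Wil96} D.~B. Wilson. Generating random spanning trees more quickly than the cover time. In \emph{STOC}, 1996.

\end{thebibliography}

\end{document}
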